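# Nearly Tight Discount-Dependent Bounds for Randomised Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly switching states to improving actions. Taraviya and Kalyanakrishnan [2019] showed that drawing these actions uniformly at random leads to smaller upper bounds in terms of the numbers of states $n$ and actions $k$. We determine, up to logarithmic factors, what this randomisation achieves when the horizon $H=1/(1-\gamma)$ is also a parameter. For every $k\ge2$, every discount factor $\gamma\in(0,1)$, and every $n$ exceeding a fixed power of $\log_2(2kH)$, we construct an MDP on which three variants of PI with uniform action selection take $nkH/\mathrm{polylog}(kH)$ expected iterations. We also prove an upper bound of $O(nkH\log(2H))$ for all three. For $k=2$, one of the variants is Howard's PI. Its known $O(nH\log H)$ bound on 2-action MDPs is therefore tight up to a power of $\log H$, in the same range of $n$.

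## 1 INTRODUCTION

An MDP has a finite set of states $S$, a finite set of actions, rewards $R(s,a)$, transition probabilities $T(s,a,s')$, and a discount factor $\gamma\in(0,1)$. A policy $\pi$ picks an action at each state. Its value and action value functions satisfy

$$V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s').$$

The planning problem is to find an optimal policy, whose value function $V^\star$ is maximal at every state. We write $n$ for the number of states, $k$ for the number of actions, and $H=1/(1-\gamma)$.

Two kinds of bounds on PI are independent of the rewards and transition probabilities. The first kind involves only $n$ and $k$. Here Taraviya and Kalyanakrishnan [2019] used random action selection to replace the trivial bound of $k^n$ iterations with $(O(\sqrt{k\log k}))^n$. The second kind also involves $H$. Here the standard bound, for Howard's PI with greedy action selection, is of order $nkH\log H$ [Scherrer, 2016].

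One might expect randomisation to improve the second kind of bound, too. On a single state, random improvement finds the best of $k$ actions in $O(\log k)$ expected steps, and the lower bound of Ashutosh et al. [2020] for random action selection is only $\Omega(n\log k)$. We show that once $n$ is at least polylogarithmic in $kH$, the worst case is nearly linear in $n$, $k$, and $H$ simultaneously.

Section 2 defines the algorithms, and Section 3 states our results alongside earlier ones. Sections 4 and 5 give the upper and lower bounds.

## 2 POLICY ITERATION

An action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$, and $s$ is then *improvable*. A policy is optimal exactly when no state is improvable. We use the Policy Improvement Theorem in the following form [Puterman, 1994]: if $Q^\pi(s,\pi'(s))\ge V^\pi(s)$ for all $s$, then

$$V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))\ge V^\pi(s)\quad\text{for all }s.\tag{1}$$

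An iteration of PI switches a non-empty set of improvable states to improving actions. We denote the successive policies by $\pi_0,\pi_1,\dots$, and write $V_t$ and $Q_t$ for their value functions.

**Definition 1.** *We consider three algorithms.*

- *HPI-R switches every improvable state.*
- *RPI switches a uniformly random non-empty subset of the improvable states.*
- *RPI-UIP picks uniformly among all the policies that can be reached in one iteration.*

*In HPI-R and RPI, each switched state independently takes a uniformly random improving action.*

RPI uses the state selection of Mansour and Singh [1999]. The other two algorithms are those of Taraviya and Kalyanakrishnan [2019]. For $k=2$, HPI-R is Howard's PI [Howard, 1960], and RPI-UIP coincides with RPI.

Like Taraviya and Kalyanakrishnan, we prove our lower bound through *lazy* versions of the algorithms. In these, a state with $d\ge1$ improving actions switches, independently of other states, with probability $1$ (HPI-R), $1/2$ (RPI), or $d/(d+1)$ (RPI-UIP). A switching state picks uniformly among its improving actions. Deleting the steps in which nothing changes recovers the original algorithm. Such a step has probability at most $1/2$, so laziness at most doubles the expected number of iterations.

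Our constructions give some states fewer than $k$ actions. They can be padded with actions whose rewards are so low that they are never improving.

## 3 RELATED WORK AND CONTRIBUTION

**Upper bounds.** Mansour and Singh [1999] gave the first non-trivial bounds in $n$ and $k$. These were improved by Hansen et al. [2014] for RPI with $k=2$, and by Taraviya and Kalyanakrishnan [2019] for large $k$. Ye [2011] proved that Howard's PI with greedy action selection takes $\mathrm{poly}(n,k,H)$ iterations. Hansen et al. [2013] sharpened this result, and Scherrer [2016] obtained $n(k-1)\lceil H\ln H\rceil$.

**Lower bounds.** Taraviya and Kalyanakrishnan [2019] showed that RPI evaluates at least $(n+1)/2$ policies in expectation on the MDP of Melekopoglou and Condon [1994]. Ashutosh et al. [2020] obtained $\Omega(n\log k)$ for random action selection.

Much larger bounds are known when the horizon is unrestricted. Friedmann et al. [2011] gave a subexponential bound for Random-Edge; see Friedmann [2011] for Mansour and Singh's rule, there called Switch-Half. Howard's PI can take exponentially many iterations [Fearnley, 2010; Hollanders et al., 2012], even on deterministic 2-action MDPs [Zhong and Ye, 2026]. These results do not settle the dependence on $H$. With the discount factor specified by Zhong and Ye, for example, their exponential lower bound is a small power of $H$.

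**Our results.** Throughout, let $\lambda=\log_2(2kH)$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $k\ge2$, $\gamma\in(0,1)$, and $n\ge\lambda^C$. Some MDP with $n$ states, $k$ actions, and discount factor $\gamma$ has an initial policy from which each of HPI-R, RPI, and RPI-UIP takes at least $nkH/\lambda^C$ iterations in expectation.*

**Theorem 3.** *On every MDP and from every initial policy, each of these algorithms takes at most $2n(k-1)(1+2H\ln(2H))$ iterations in expectation.*

Theorem 2 needs some condition on $n$, since there are only $k^n$ policies. Our constant $C$ is large, and we have not optimised it. We place no restriction on the precision of rewards and transition probabilities.

For fixed $\gamma$ and $n\ge\lambda^C$, Theorem 2 raises the lower bound for random action selection from $n\log k$ to $nk/\mathrm{polylog}(k)$. For $k=2$, it matches Scherrer's bound for Howard's PI up to a power of $\log H$.

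Our construction draws on several earlier ideas. Delaying a state by offering it minor improvements is the purpose of Friedmann's deceleration lane [Friedmann, 2011; Fearnley, 2010]. Friedmann et al. [2011] control a randomised rule through races between chains of unequal lengths. Zhong and Ye [2026] store a counter on two deterministic cycles. The chains in Section 5.3 are variants of Melekopoglou and Condon's MDP, and we adapt the progress function that Taraviya and Kalyanakrishnan use to analyse it. The new ingredients are a counter that runs for nearly the whole horizon, and a clock of polylogarithmic size that slows it down by a factor of nearly $k$.

## 4 UPPER BOUND

We adapt the action-elimination argument of Ye [2011], Hansen et al. [2013], and Scherrer [2016]. The time a state spends on poor choices is charged to the actions that distract it.

*Proof of Theorem 3.* Define the *loss* $\ell(s,a)=V^\star(s)-Q^\star(s,a)\ge0$ and the gap $\delta_t=V^\star-V_t$. Then

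$$V^\star(s)-Q_t(s,a)=\ell(s,a)+\gamma\sum_{s'}T(s,a,s')\delta_t(s').\tag{2}$$

Divide the run into stages. A stage that begins with $\max_s\delta_t(s)=\Delta>0$ ends when this maximum is at most

$$\Delta'=\Big(1-\frac1{2H}\Big)\Delta=\gamma\Delta+\frac{\Delta}{2H}.$$

Call an action *low* if its loss is at most $\Delta/(2H)$, and *middle* if its loss lies in $(\Delta/(2H),\Delta]$. Let $m_s$ be the number of middle actions at $s$.

Suppose $\delta_t(s)>\Delta'$ during the stage. By (2), the current action at $s$ is middle, every low action is improving, and every improving action is low or middle. A low action exists, since an optimal action has loss zero. State $s$ switches with probability at least $1/2$, so it takes a low action with probability at least $1/(2m_s)$. By (1) and (2), its gap is at most $\Delta'$ from then on.

The expected length of the stage is therefore at most $2\sum_s m_s$. An action of loss $\ell>0$ is middle only if $\ell\le\Delta<2H\ell$, which holds in at most $1+2H\ln(2H)$ stages. At most $n(k-1)$ state-action pairs have positive loss. Summing over the stages proves the theorem. □

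## 5 LOWER BOUND

Fix a sufficiently large even integer $C_0$, and put

$$\Lambda=C_0\lceil\log_2(kH)\rceil,\qquad \kappa=\Lambda^8,\qquad K=\Lambda^{10},\qquad w=2\Lambda k,\qquad\tau=2K^3.$$

A *round* is any $w$ consecutive steps. Most of our work goes into a small MDP, which we call a *block*.

**Proposition 4.** *For all $k\ge2$ and $\gamma\in(0,1)$, there is an MDP with at most $2K^6$ states, at most $k$ actions per state, and a non-optimal initial policy, from which each lazy algorithm takes at least $kH/(10K^{20})$ expected steps.*

### 5.1 Running Blocks in Sequence

*Proof of Theorem 2.* Take the block for discount factor $\gamma^2$, whose horizon lies between $H/2$ and $H$. In this proof, $K$ refers to that block. Make $\lfloor(n-1)/(2K^6+1)\rfloor$ copies, and multiply the rewards of copy $j$ by a number $\rho_j>0$ chosen below. Add an absorbing sink of value zero and a *latch* state for each copy. Any remaining states are absorbing.

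Each action in copy $j$ makes its original transition with probability $\gamma$. With probability $1-\gamma$, it moves to the sink if it belongs to the initial policy, and to latch $j-1$ otherwise. Latch $0$ is the sink. Thus, when latch $j-1$ has value zero, copy $j$ behaves exactly like the scaled block.

Latch $j$ initially moves to the sink with reward $-\beta_j<0$. Its other action moves to a uniformly random state of copy $j$, with a reward that makes its $Q$-value zero when the copy has the optimal values of the scaled block. Choose $\beta_j$ so small that this $Q$-value is below $-\beta_j$ for every non-optimal policy of the block.

Until latch $j$ switches, every non-initial action in copy $j+1$ suffers a penalty of $\gamma(1-\gamma)\beta_j$. Starting from $\rho_1=1$, choose $\rho_{j+1}$ so small that none of these actions is improving under the initial policy.

The copies now run one after another: copy $j$ is solved, its latch switches to value zero, and copy $j+1$ begins. For $n\ge5K^6$ there are at least $n/(5K^6)$ copies. Allowing a factor of two each for laziness and for the change of horizon, we obtain at least $nkH/(200K^{26})$ expected iterations. Since $K\le(C_0\lambda)^{10}$ and $\lambda\ge2$, the theorem follows. □

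### 5.2 A Counter That Uses the Whole Horizon

In this subsection, assume $H\ge K^{20}$, and let $m=\lfloor\log_2(H/K^{19})\rfloor$.

We count in carry-save form. There are bits $\xi_0,\dots,\xi_{m-1}$ and $\chi_1,\dots,\chi_{m-1}$, where $\xi_i$ and $\chi_i$ have weight $2^i$. With the constant $\chi_0=1$, an increment simultaneously sets

$$\xi_i\leftarrow\xi_i\oplus\chi_i,\qquad \chi_{i+1}\leftarrow\xi_i\wedge\chi_i,$$

and discards $\chi_m$. If the total weight is below $2^m$, it increases by exactly one.

Number the $P=2m-1$ bit positions $1,\dots,P$, and let $\omega_i$ be their weights. Starting from $x^0=0$, we obtain vectors $x^p$ of weight $p$ for $0\le p\le2^m$. For each position $i$ we can write $x^{p+1}_i=F_i(x^p_{i'},x^p_{i''})$, where $F_i$ is non-constant and may ignore one argument.

**Definition 5.** *A* lane *consists of states $u_1,\dots,u_L$, each with a* forward *action and an* exit *action. Forward leads from $u_j$ to $u_{j-1}$, and from $u_1$ to the lane's* target. *A lane is entered only at its* top, *$u_L$.*

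*A lane is* shut *if its top takes the exit action. Its* front *is then the least $j$ such that $u_j,\dots,u_L$ all exit. An* escape *is a step in which the state at the front changes to forward.*

Put $G=K^3$, $D=K^5$, $B=3D(2P+2)$, $M=B+3D$, and $\varepsilon=1/(2GH)$. The counter is a deterministic MDP with two identical halves, numbered $0$ and $1$. Each half has the following parts. Unspecified rewards are zero.

1. **Anchor.** The anchor $a$ has two actions. One leads to $b_P$. The other enters the relay whose target is the other half's anchor.

2. **Junctions.** For $1\le i\le P$, state $b_i$ chooses between $b_{i,0}$ and $b_{i,1}$. Position $i$ has four *branches*, labelled by $(v',v'')\in\{0,1\}^2$. A tree of out-degree at most two leads from $b_{i,v}$, in exactly two steps, to each branch with $F_i(v',v'')=v$.

3. **Guard.** This is a lane $g_1,\dots,g_G$ with target $a$. We set $b_0=g_G$. The exit from $g_j$ leads to a state $h_{j-1}$ with reward $j\varepsilon$. Single actions lead along $h_{G-1}\to\dots\to h_0$, and from $h_0$ to the other anchor with reward $-M$.

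4. **Relays.** The other half's anchor, and each of its states $b_{i,v}$, is the target of one lane of length $2K$, called a relay. The forward action of its state $u_1$ has reward $-3D$. The exit from $u_j$ leads to $a$ with reward $-(3D-j)$.

5. **Gates.** Branch $(v',v'')$ of position $i$ consists of two lanes of length $D$ in series, called gates, and ends at $b_{i-1}$. The first has *depth* $2i$ and *listens* to the relay with target $b_{i',v'}$. The second has depth $2i-1$ and listens to the relay with target $b_{i'',v''}$.

In a gate of depth $d$, the exit from $u_j$ leads to a private state $e_j$ with two actions. The action *home* leads to $a$, and the action *sense* enters the relay to which the gate listens. Their respective rewards are

$$\alpha(d,j)=-B+3Dd+j,\qquad\beta(d,j)=-B+3Dd+2D+1-j.$$

Both are at most $-4D$, and $1\le\beta(d,j)-\alpha(d,j)\le2D-1$. Since $\alpha$ increases with $j$ while $\beta$ decreases, a gate opens one state at a time under home, but can open in parallel under sense.

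A *ring* is a cycle that passes through an anchor, one branch at each position, and the guard. All rings have the same length $Z$, and reach $b_i$ after the same number $o_i$ of steps from the anchor. Give the action $b_i\to b_{i,1}$ the reward

$$(M+2)(1-\gamma^Z)\gamma^{-o_i}\omega_i.$$

For $1\le p\le2^m$, let $\mathcal C_p$ be the ring in half $p\bmod2$ that uses the branches $(x^{p-1}_{i'},x^{p-1}_{i''})$. It passes through the states $b_{i,x^p_i}$, so its value at the anchor is

$$v_p=(M+2)p.$$

The initial policy contains $\mathcal C_1$ and $\mathcal C_2$. All other lane states exit, all states $e_j$ choose home, and the remaining choices are arbitrary. The counter has $N\le K^6$ states, and $M+2\le K^6$. Denoting the anchors by $a_0$ and $a_1$, define $I=V(a_0)-V(a_1)$.

**Definition 6.** *A sequence $\pi_0,\dots,\pi_{t^*}$ of counter policies, starting at the initial policy, is* regular *if:*

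- *(R1) $Q_t(s,\pi_{t+1}(s))\ge V_t(s)$ for all $s$ and $t<t^*$;*
- *(R2) for each state $s$, every round contains a step in which $\pi_{t+1}(s)$ maximises $Q_t(s,\cdot)$;*
- *(R3) each lane has at most $K$ escapes in any $w$ or fewer consecutive steps.*

**Lemma 7.** *In a regular sequence with $t^*<(2^m-2)w$, no policy is optimal and $I_t$ is never zero. Moreover, $I_t$ takes both signs on every interval of $\tau w$ steps.*

The proof is in Appendix A. Condition (R2) will follow directly from random action selection. For large $k$, the difficulty is (R3), because a round is then far longer than $K$ steps.

### 5.3 A Clock That Delays Escapes

Assume $k\ge10$, and let $q_*=\lfloor k/10\rfloor$. We replace each exit by many nearly identical actions, and keep changing their order of preference. The forward action then competes with many other improving actions, and is seldom picked.

If $H<K^{20}$, replace the counter by two absorbing states $a_0$ and $a_1$ with rewards $1$ and $0$. In this case $I$ is a positive constant.

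Let $\mu$ be the uniform distribution on all states of the block, including those about to be added. Let $\theta$ be half the probability of a state under $\mu$. Add a state $o$ with reward zero and next-state distribution $\mu$, and define $U(s)=V(s)-V(o)$. Both $I$ and $U(s)$ are linear forms in $V$ whose coefficients sum to zero. We identify such a form with its coefficient vector.

**Definition 8.** *A* chain *with input $J$ consists of states $s_1,\dots,s_L$. Put $J_1=J$ and $J_j=U(s_{j-1})$ for $j\ge2$. Each action of $s_j$ has reward zero, a* multiplier *$c$ with $1\le|c|\le2$, and next-state distribution $\mu+\theta cJ_j$. The chain's* output *is $U(s_L)$.*

*State $s_j$ is* wrong *if $U(s_j)<0$, and* right *if $U(s_j)>0$. A chain is* active *if it has a wrong state.*

If the current multipliers are $c_1,\dots,c_L$, then

$$Q(s_j,c)-V(o)=\gamma\theta cJ_j,\qquad U(s_j)=(\gamma\theta)^jc_1\cdots c_jJ.\tag{3}$$

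At a wrong state, the improving multipliers are those of the opposite sign, and those of the same sign and smaller magnitude. At a right state, they are those of the same sign and larger magnitude.

The *front* of a chain is

$$f=\min\big(\{j\ge2:c_j<0\}\cup\{L+1\}\big).$$

If $J\ne0$ and $f\le L$, the chain is active, since $U(s_{f-1})$ and $U(s_f)$ have opposite signs. An *escape* is a step in which $c_f$ becomes positive. The front can increase only through an escape.

The clock contains two kinds of chains.

- There are $\Lambda$ **levels**, each of length $K^5$, with multipliers $\pm1,\pm2$. Level $\Lambda$ has input $I$. The input of level $i<\Lambda$ is the output of level $i+1$. Let $J_0$ be the output of level $1$.
- There are $\Lambda$ **base chains**, each of length $\Lambda^5$ and with input $J_0$. Their multipliers are $\pm(1+j/(q_*\Lambda^5))$ for $1\le j\le q_*$.

All multipliers are initially negative. The block has at most $2K^6$ states.

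Let $y$ be the average, over the base chains, of the product of their current multipliers. Then $|y|<3$. By (3), $Y=yJ_0$ is a fixed linear combination of the base chains' outputs. For $\sigma\in\{-1,1\}$ and $z\in[-3,3]$, define the linear form

$$\Phi_{\sigma,z}=\sigma\big((28-z^2)J_0+2zY\big)=\sigma J_0\big(28+y^2-(y-z)^2\big).\tag{4}$$

The last factor is positive. Fix $\theta'>0$ so that every $\mu+\theta'\Phi_{\sigma,z}$ is a probability distribution.

To *tag an action at resolution $q$* is to replace it with one copy for each pair

$$(\sigma,z)\in\{-1,1\}\times\{-3+6j/q:0\le j\le q\}.$$

A copy keeps the original reward. It follows the original transition with probability $1-\zeta$, and the distribution $\mu+\theta'\Phi_{\sigma,z}$ with probability $\zeta$.

We tag every exit in the counter at resolution $q_*$. In level $i$, we tag both negative multipliers at resolution $q_i=\min(2^i,q_*)$. A state of that level has $4q_i+6\le10q_i$ actions, and no state has more than $k$. Initial tags are arbitrary.

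From now on, $V$, $Q$, and the linear forms are evaluated at $\zeta=0$, where tags have no effect. The algorithm runs with a small $\zeta>0$. There are finitely many policies, and their values are continuous in $\zeta$. Hence we can choose $\zeta$ so that, under every policy:

- **(P1)** every strict inequality between two $Q$-values at a state also holds in the actual MDP;
- **(P2)** of two copies of the same action, one with strictly larger $\Phi_{\sigma,z}$ has strictly larger actual $Q$-value.

For (P2), note that the actual difference is $\gamma\zeta\theta'$ times the difference of the two forms, evaluated at the actual value function. By (P1), the counter's policies satisfy (R1) when tags are ignored.

**Lemma 9.** *Let $t^*=\lfloor kH/K^{20}\rfloor$. For each lazy algorithm, with probability at least $1/2$, all of the following hold up to time $t^*$.*

*(a) The counter, if present, satisfies (R2).*

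*(b) Whenever $I_t\ne0$, each chain satisfies $f_{t+1}\le f_t+\Lambda^2$. If its first state is wrong at time $t$, then $f_{t+1}\le\Lambda^2$.*

*(c) If level $i$ is active throughout an interval of $\Lambda^2q_i$ steps, its output takes both signs on that interval.*

*(d) Consider a lane, with $q=q_*$, or level $i$, with $q=q_i$. It has at most $\kappa$ escapes in any $q$ or fewer consecutive steps, provided all chains have been active from time $0$ through the start of the last of these steps.*

The proof is in Appendix B.

### 5.4 Combining the Counter and the Clock

Each part of the block sustains the others. The counter restarts the top level, each level restarts the one below, and the base chains slow down both the levels and the counter.

*Proof of Proposition 4.* If $H\ge K^{20}$, then $(2^m-2)w\ge\Lambda kH/(2K^{19})>t^*$, as Lemma 7 requires.

First suppose $k<10$. If $H<K^{20}$, the claimed bound is below one, and any MDP with a non-optimal initial policy and one state suffices. Otherwise, use the counter alone. Condition (R3) holds because $w\le K$. The proof of Lemma 9(a), which does not involve the clock, gives (R2) with probability at least $1/2$. Lemma 7 then gives more than $t^*$ steps.

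Now suppose $k\ge10$, and assume the conclusions of Lemma 9. We show by induction that all chains are active at every time up to $t^*$. This holds initially. Suppose it holds through time $t<t^*$.

Since $w\le40\Lambda q_*$, part (d) allows at most $40\Lambda\kappa\le K$ escapes per round in each lane and in level $\Lambda$, through time $t+1$. If the counter is present, its sequence is therefore regular through $t+1$. By Lemma 7, $I_{t+1}\ne0$, and $I$ has taken both signs in every interval of $\tau w$ steps so far. These statements also hold without the counter, the second vacuously, since then $t^*<k\le\tau w$.

Consider a chain whose input has taken both signs in every interval of $W$ steps through time $t$. If the input changes sign between consecutive times, the first state is wrong at one of them, because a right state keeps the sign of its multiplier. By part (b), the front was thus at most $\Lambda^2$ at some time in $[t+1-W,t+1]$. If $t<W$, the same follows from $f_0=2$. Hence

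$$f_{t+1}\le\Lambda^2(1+E),$$

where $E$ bounds the number of escapes in $W$ steps. The preceding paragraph and parts (c) and (d) give the following values.

| Chain | $W$ | $E$ | Length |
|---|---|---|---|
| Level $\Lambda$ | $\tau w$ | $K\tau=2K^4$ | $K^5$ |
| Level $i<\Lambda$ | $\Lambda^2q_{i+1}\le2\Lambda^2q_i$ | $2\Lambda^2\kappa$ | $K^5$ |
| Base chain | $\Lambda^2q_1\le2\Lambda^2$ | $2\Lambda^2$ | $\Lambda^5$ |

In each row, $\Lambda^2(1+E)$ is at most the length. All inputs are non-zero by (3), so every chain is active at time $t+1$.

By (P1), an active chain contains an improvable state. Thus, with probability at least $1/2$, the algorithm takes at least $t^*+1\ge kH/K^{20}$ steps. □

For $k=2$ and large $H$, the block is just the counter, which gives the following.

**Corollary 10.** *For every sufficiently large $H$, there is a deterministic 2-action MDP with horizon $H$ and $\mathrm{polylog}(H)$ states on which, from a suitable initial policy, both Howard's PI and RPI take at least $H/\mathrm{polylog}(H)$ expected iterations.*

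## 6 CONCLUSION

When $n\ge\lambda^C$, the worst-case expected number of iterations of HPI-R, RPI, and RPI-UIP is $nkH$ up to a power of $\log(2kH)$. In this range, uniform action selection can improve on the known bound for Howard's PI by at most logarithmic factors.

Our factor of $k$ relies on random action selection, and we do not know whether the full product $nkH$ is needed under greedy selection. It also remains to determine the logarithmic factors, and the behaviour for smaller $n$.

# Appendices

## A Proof from Section 5.2

We prove Lemma 7, beginning with some facts about regular sequences.

All negative rewards in the counter are integers. Define the *cost* of an action as $\max(0,-R(s,a))$. Every positive reward is at most $1/(20N)$. Indeed, $G\varepsilon=1/(2H)$, and since $\gamma^{-Z}\le2$, a junction reward is at most $(M+2)Z2^m/H\le K^{-7}$.

Initially all values are at least $-M$. By (R1) and (1), they never decrease. Hence $|(1-\gamma)V_t(s)|\le1/(20N)$, and for an action $a$ leading from $s$ to $s'$,

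$$|Q_t(s,a)-V_t(s')+\mathrm{cost}(s,a)|\le\frac1{10N}.\tag{5}$$

Along a policy path of at most $N$ actions, these errors total at most $0.1$. Every cycle of $\pi_t$ therefore has cost zero. By inspection of the construction, it must be a ring.

We use four further facts. An action is *preferred* if its $Q$-value is strictly larger than that of the alternative.

**(F1)** An action that is preferred throughout a round is held at its end, and is kept for as long as it stays preferred. This follows from (R1) and (R2).

**(F2)** Take a path of $l$ actions from $s$ to $s'$, with discounted reward $r$. Suppose all but $h$ of these actions are held throughout $[t,t+hw]$. Then $V_{t+hw}(s)\ge r+\gamma^lV_t(s')$. To see this, work backwards along the path, using (R2) and (1) for one round at each of the $h$ exceptions. The same induction with (5) gives $V_{t+hw}(s)\ge V_t(s')-\text{cost}-l/(10N)$.

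**(F3)** Call a gate *armed* if it is shut and all its states $e_j$ choose home. In a relay, a guard, or an armed gate, exit is preferred at $u_j$ whenever $u_{j-1}$ exits. For relays and gates this follows from (5). For a guard, the exit and forward values are $j\varepsilon+\gamma^jV_t(h_0)$ and $\gamma(j-1)\varepsilon+\gamma^jV_t(h_0)$. The front of such a lane therefore increases only by escapes, one position at a time, and by at most $K$ per round.

**(F4)** If the top of a relay has value at most $V_t(a)-2D+1/2$, where $a$ is the anchor of its half, then home is preferred throughout every gate listening to it. This follows from (5) and $\beta-\alpha\le2D-1$.

*Proof of Lemma 7.* We divide time into phases $p=2,3,\dots$, starting at times $t_p$, with $t_2=0$. In phase $p$, let $\mathcal Y$ be half $p\bmod2$, and let $\mathcal X$ be the other half. We maintain the following invariant at time $t_p$.

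1. The policy contains $\mathcal C_p$.
2. Every relay of $\mathcal X$ has front $1$.
3. Every branch of $\mathcal Y$ outside $\mathcal C_p$ has an armed gate with front at most $D/3$.
4. Every branch of $\mathcal X$ outside $\mathcal C_{p-1}$ has an armed gate with front at most $2D/3$.

The initial policy satisfies the invariant. Assume that it holds for some $p<2^m$.

Call a time $t\in[t_p,t_p+\tau w)$ *quiet* if no policy from $t_p$ through $t$ has a cycle other than $\mathcal C_{p-1}$ and $\mathcal C_p$. Time $t_p$ is quiet. We compare values only at quiet times, so our conclusions about actions also hold one step later. Rounds are numbered from $t_p$, and the argument stops if $t^*$ is reached.

*Step 1: values at quiet times.* The policy path from $a_{\mathcal Y}$ cannot end in $\mathcal C_{p-1}$, since its value would then be at most $v_{p-1}+0.1<v_p$. Thus $\mathcal C_p$ remains in the policy. Every path from $\mathcal X$ to $\mathcal Y$ costs at least $3D$. With $\bar v=v_p-3D$, we obtain

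$$V_t(a_{\mathcal Y})=v_p,\qquad V_t(s)\le v_p+0.1\ \text{ for all }s,\qquad V_t(s)\le\bar v+0.1\ \text{ for }s\in\mathcal X.\tag{6}$$

In particular, $I_t$ has sign $(-1)^p$. The policy is not optimal, because $\mathcal C_{p+1}$ would give $a_{\mathcal X}$ a larger value.

*Step 2: no new ring forms in $\mathcal Y$.* In a relay of $\mathcal Y$, going forward from $u_j$ leads to a cost of at least $3D-j+1$. Exiting reaches $a_{\mathcal Y}$ at cost $3D-j$. By (5) and (6), exit is preferred. These relays therefore have front $1$ from the end of round $1$ onwards.

At all quiet times, their tops have value at most $v_p-2D+0.2$. By (F3) and (F4), the gates in item 3 remain armed, with fronts at most $D/3+K\tau\le2D/3$. So $\mathcal Y$ acquires no new ring.

*Step 3: the guard of $\mathcal X$ shuts.* During round $1$, the relays of $\mathcal X$ stay shut, since their fronts are at most $1+K$. By (F3) and (F4), the gates in item 4 remain armed. No new ring can form, so the entire round is quiet.

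We claim that $V_t(a_{\mathcal X})<V_t(h_0)$ during this round, where $h_0$ belongs to $\mathcal X$. First,

$$V_t(h_0)=-M+\gamma v_p\ge v_{p-1}+1.$$

If the policy path from $a_{\mathcal X}$ returns to $a_{\mathcal X}$, it is $\mathcal C_{p-1}$, and the claim follows. Otherwise the path avoids all relays and states $e_j$ of $\mathcal X$, since these currently lead back to $a_{\mathcal X}$. It must then follow $\mathcal C_{p-1}$ into the guard, exit there, and reach $h_0$ after exactly $Z$ steps in total. Hence

$$V_t(a_{\mathcal X})\le(1-\gamma^Z)v_{p-1}+G\varepsilon+\gamma^ZV_t(h_0)<V_t(h_0),$$

because $G\varepsilon<1-\gamma$. This proves the claim.

Induction on $j$ now shows that exit is preferred at $g_j$, and that $V_t(g_j)\le j\varepsilon+\gamma^jV_t(h_0)$. By (F1), the guard has front $1$ at the end of round $1$. Since $1+K(2K+4)\le G$, it stays shut through round $2K+5$. All these rounds are therefore quiet.

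*Step 4: the relays of $\mathcal X$ read $x^p$.* Call a relay of $\mathcal X$ *on* if its target lies on $\mathcal C_p$, and *off* otherwise. Use the same terms for the gates listening to it. Apply (F2) for the $2K+1$ rounds following round $1$. Together with (6), it shows that from the end of round $2K+2$, both $a_{\mathcal X}$ and the top of each on relay have value within $0.1$ of $\bar v$.

The policy path from the top of an off relay has two possibilities. It may exit to $a_{\mathcal X}$ at cost at least $2D$. Otherwise it crosses to $\mathcal Y$ and enters a branch outside $\mathcal C_p$. By Step 2, it then meets a state $e_j$, and pays at least $3D+4D$ in total. In both cases the top has value at most $\bar v-2D+0.2$.

Consequently, at all remaining quiet times, the following hold in a gate of $\mathcal X$ of depth $d$.

- Home at $e_j$ has $Q$-value within $0.2$ of $\bar v+\alpha(d,j)$. By (F4), it is preferred if the gate is off.
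- Both actions at $e_j$ have $Q$-value at most $\bar v+\beta(d,j)+0.2$. If the gate is on, sense has $Q$-value at least $\bar v+\beta(d,j)-0.2$.

*Step 5: off gates shut and on gates open.* Consider rounds $2K+3$ to $2K+5$. The guard is shut, so $V_t(g_G)\le v_p-M+0.1=\bar v-B+0.1$.

In an off gate of depth $d$, the path that goes forward from $u_j$ reaches, at zero cost, one of the following: a state $e_{j'}$ of the same gate with $j'<j$, such a state of any index in a gate of smaller depth, or $g_G$. Each has value at most $\bar v+\alpha(d,j)-0.8$. Forward therefore has $Q$-value at most $\bar v+\alpha(d,j)-0.7$.

After one round, $e_j$ chooses home, and exit at $u_j$ has $Q$-value at least $\bar v+\alpha(d,j)-0.3$. After two rounds, the gate is thus armed with front $1$. By Step 4 and (F3), it stays armed for the rest of the phase, with front at most $1+K\tau\le D/3$.

In an on gate, two rounds give $V_t(u_j)\ge\bar v+\beta(d,j)-0.3$ for every $j$. Since $\beta(d,j-1)=\beta(d,j)+1$, forward at $u_j$ then has $Q$-value at least $\bar v+\beta(d,j)+0.6$ for $j\ge2$. Exit has $Q$-value at most $\bar v+\beta(d,j)+0.3$. After the third round, $u_2,\dots,u_D$ go forward for the rest of the phase.

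The branches with both gates on are precisely those of $\mathcal C_{p+1}$. Hence this is the only new ring that can form.

*Step 6: the next ring forms.* At the remaining quiet times, $V_t(a_{\mathcal X})\ge\bar v-0.1$. The policy path from $a_{\mathcal X}$ must therefore reach $a_{\mathcal Y}$ at cost at most $3D$. The only such path runs through the anchor's own relay. Thus $V_t(a_{\mathcal X})$ equals a constant $v<v_{p+1}$ at these times.

By Step 5, all but at most $G+5P+1$ actions of $\mathcal C_{p+1}$ are held throughout. The possible exceptions are at the anchor, the guard, and three junction states and two gate states per position. If another $G+5P+1$ rounds were quiet, (F2) would give

$$V_t(a_{\mathcal X})\ge(1-\gamma^Z)v_{p+1}+\gamma^Zv>v,$$

a contradiction. As $2K+G+5P+6<\tau$, the ring $\mathcal C_{p+1}$ appears at a time $t_{p+1}$ with $w<t_{p+1}-t_p<\tau w$. Steps 2 and 5 establish the invariant at that time.

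Since $t_p\ge(p-2)w$, every phase that begins by time $t^*$ has $p<2^m$. Step 1 and the bound on the phase lengths prove the lemma. □

## B Proof from Section 5.3

*Proof of Lemma 9.* For each state, lane, or chain, and each starting time, we bound the relevant failure probability by $2e^{-\Lambda}$. There are $O(kHK^6)$ such events, so a union bound proves the lemma when $C_0$ is large. Given the history, different states make their next choices independently.

**(a)** Ignore tags. If a counter state holds a maximising action, then by (P1) its next action also maximises $Q_t$. Otherwise it moves to the maximising action with probability at least $1/(2k)$. The probability of failing for a whole round is at most $(1-1/(2k))^w\le e^{-\Lambda}$.

**(b)** At least half of a chain state's actions, excluding padding, have negative multipliers. A wrong state with a positive multiplier therefore changes its sign with probability at least $1/4$. A right state never changes its sign.

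Write $f=f_t$. For $f_{t+1}>f+\Lambda^2$ to occur, $s_f$ must be wrong at time $t$, and the next $\Lambda^2$ states must have positive multipliers at time $t+1$. If any of them has a negative multiplier at time $t$, the first such state is right, and the event is impossible. Otherwise all of them are wrong, and the event has probability at most $(3/4)^{\Lambda^2}$.

Now suppose $s_1$ is wrong. If $f\le\Lambda^2$, then $s_f$ is right, so $f_{t+1}\le f$. Otherwise $s_2,\dots,s_{\Lambda^2}$ are wrong and have positive multipliers. They all stay positive with probability at most $(3/4)^{\Lambda^2-1}$.

**(c)** Call a time *good* if some wrong state of level $i$ keeps its sign in the next step with probability at least $1/(10q_i)$. This state also changes its sign with probability at least $1/(20q_i)$. Condition on the choices of all other states and use (3). With probability at least $1/(20q_i)$, the step changes the sign of the output or leaves the level inactive.

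Under lazy RPI and RPI-UIP, every time at which the level is active is good, since a wrong state may decline to switch.

Under HPI-R, a time is good if some wrong state has a multiplier of magnitude $2$. Suppose time $t$ is not good. Then every wrong state of the level changes its sign with certainty. Condition on the next choices of all states outside the level. This determines which of its states are wrong at time $t+1$. If there are any, fix one, $s$.

- If $s$ is wrong at time $t$, it picks uniformly among all actions of the opposite sign. Half of these have magnitude $2$.
- If $s$ is right at time $t$, it retains magnitude $2$ if it has it. Otherwise it moves to magnitude $2$ with probability at least $1/2$.

Thus, with probability at least $1/2$, either time $t+1$ is good or the level is then inactive.

For all three algorithms, any two steps therefore contain a change of sign or a time of inactivity with conditional probability at least $1/(40q_i)$. The probability that $\Lambda^2q_i$ steps contain neither is at most $e^{-\Lambda^2/80}$.

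**(d)** For $t\ge1$, let $\mathcal E_t$ be the event that all chains are active at time $t-1$, that $I_t\ne0$, and that the given lane or level has an escape in step $t\to t+1$. We show that

$$\mathbb P\{\mathcal E_t\mid\pi_0,\dots,\pi_{t-1}\}\le\frac{\kappa}{20q}.\tag{7}$$

Assume all chains are active at time $t-1$. Condition also on $\pi_t$ outside the base chains. This fixes $I_t$, the state at the front, and its tag $(\sigma,z)$, and it does not affect the distribution of $y_t$. We may assume that this state exists and that $I_t\ne0$, so $J_0\ne0$.

Let $r$ be the number of improving copies of the state's current action at time $t$. We use (4) and (P2). If $\sigma J_0<0$, all $q+1$ tags of the opposite sign are improving. If $\sigma J_0>0$, every tag $(\sigma,z')$ with $|z'-y_t|<|z-y_t|$ is improving. In both cases,

$$r\ge q|y_t-z|/6-1.$$

An escape requires picking one of at most two untagged actions. Given $y_t$, its probability is at most

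$$\frac2{r+2}\le\frac2{1+q|y_t-z|/6}.\tag{8}$$

Select one state from each base chain that is wrong at time $t-1$. The probability that none of them switches is at most $2^{-\Lambda}$. Otherwise, take the first that switches, and condition on all other choices. Its new multiplier is uniform on a set of between $q_*$ and $2q_*$ values, any two of which differ by at least $1/(q_*\Lambda^5)$. Also, $y_t$ is an affine function of this multiplier, with slope at least $1/\Lambda$ in magnitude.

The possible values of $y_t$ are thus separated by at least $1/(q_*\Lambda^6)$. Order them by their distance from $z$, starting with index $0$. The one with index $j$ is at distance at least $j/(2q_*\Lambda^6)$. Averaging (8), we bound the probability in (7) by

$$2^{-\Lambda}+\frac2{q_*}+\frac1{q_*}\sum_{j=1}^{2q_*}\frac{24q_*\Lambda^6}{qj}\le\frac{3+24\Lambda^7}{q}\le\frac\kappa{20q}.$$

The event $\mathcal E_t$ is determined by time $t+1$, so (7) can be multiplied over distinct times of the same parity. Among $q$ consecutive steps, the probability that at least $\kappa/2$ of the events of a given parity occur is at most

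$$\binom q{\kappa/2}\Big(\frac\kappa{20q}\Big)^{\kappa/2}\le(e/10)^{\kappa/2}\le e^{-\Lambda}.$$

Except with probability $2e^{-\Lambda}$, at most $\kappa-2$ of the events occur. Allowing one more escape for the step $0\to1$ proves (d). □
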